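# Quantum Convex Optimization with Many Constraints: Almost Closing the Gap via Maximum-Entropy Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimizing the maximum of $n$ continuous convex functions with values in $[0,1]$ over a known convex body in $\mathbb R^d$, where $n\ge d$. At high accuracy, cutting planes with Grover search use $\widetilde O(d\sqrt n)$ queries, against a lower bound of $\Omega(\sqrt{nd})$. We show that $\sqrt{nd}\,\log(2/\epsilon)\,n^{o(1)}$ quantum queries suffice for accuracy $\epsilon$ when a query returns the description of one function and other computation is free. No linearity, smoothness or barrier is assumed. The bound extends to bounded convex programs with a known interior ball, and to Lipschitz convex losses over the convex hull of $n$ bounded atom sets.

We also treat black-box functions. Fix $\eta>0$, and suppose that the domain is polynomially well bounded, $\epsilon\ge1/\mathrm{poly}(d)$, and $n\ge d^C$ for a sufficiently large constant $C$. Then $\sqrt n\,d^{1/2+\eta}$ quantum evaluations suffice, as do $n\sqrt d$ classical evaluations, up to factors $2^{\mathrm{poly}(\log\log n)}$.

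The algorithm anneals a martingale built from iterated entropic barriers. A convex constraint that holds with probability $3/4$ at one level holds with overwhelming probability at the next. It can therefore be imposed before it is needed, almost without moving the algorithm's state.

## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$ be a known convex body, and let $f_1,\dots,f_n:\mathcal X\to[0,1]$ be continuous and convex. We seek an $\epsilon$-optimal point for

$$\min_{x\in\mathcal X}\ \max_{i\in[n]}f_i(x).\tag{1}$$

This problem contains linear, second-order cone and semidefinite programs with many constraints. Its dual form contains Lasso, group Lasso and other optimization problems over convex hulls of atoms.

A classical cutting-plane method solves (1) in $O(d\log(1/\epsilon))$ steps, scanning all $n$ functions at each step. Grover search reduces a scan to $O(\sqrt n)$ queries. The resulting bound $\widetilde O(d\sqrt n)$ exceeds the lower bound by $\sqrt d$. The loss comes from adaptivity. Finding $d$ items with one fixed test costs $\sqrt{nd}$, whereas $d$ separate searches cost $d\sqrt n$.

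Anonymous (2027) removed the corresponding loss for high-dimensional Lasso, using capped searches at several scales and a Kullback–Leibler (KL) potential. That paper suggests extending the method to other objectives over convex hulls. For linear programs, Apers & Gribling (2023) conjectured that $\sqrt{nd}$ row queries suffice. Behind both is a more basic question: is convexity alone enough to remove the cost of adaptive search? We show that it is, up to a subpolynomial factor.

**Table 1.** Query bounds for (1) at accuracy $1/\mathrm{poly}(d)$, omitting factors $2^{\mathrm{poly}(\log\log n)}$. Here $\eta>0$ is any constant.

| Work | Functions and access | Upper bound | Lower bound |
|---|---|---|---|
| Cutting planes | convex, classical | $nd$ | $n$ |
| Cutting planes with Grover search | convex, quantum | $d\sqrt n$ | $\sqrt{nd}$ |
| Apers & Gribling (2023) | linear, quantum rows | $d^5\sqrt n$ | $\sqrt{nd}$ |
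| Theorem 4.1 | convex, quantum descriptions | $d^{1/2+\eta}\sqrt n$ | $\sqrt{nd}$ |
| Theorem 4.2† | convex, quantum black box | $d^{1/2+\eta}\sqrt n$ | $\sqrt{nd}$ |
| Theorem 4.2† | convex, classical black box | $n\sqrt d$ | $n$ |

† For a well-bounded domain and $n\ge d^C$, with $C$ a sufficiently large constant.

Our contributions are the following.

1. *Almost closing the gap.* Theorem 4.1 and Corollary 4.3 determine the description-query complexity of (1) up to $n^{o(1)}\log(2/\epsilon)$. Corollary 4.4 applies this to convex programs and atomic problems.
2. *Black-box and classical bounds.* For sufficiently many functions, Theorem 4.2 needs only evaluations. Corollary 4.5 gives a classical streaming algorithm with about $\sqrt d$ passes.
3. *Imposing constraints in advance.* Lemmas 5.1 and 5.2 show how to add an arbitrary convex constraint at negligible cost while it is still mostly satisfied.

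Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 gives the algorithm and results. Section 5 proves convergence, and Section 6 implements the searches. The appendices contain the remaining proofs.

## 2 Related Work

**Amortized quantum search.** Chen & de Wolf (2023) quantized Frank–Wolfe for Lasso, and Anonymous (2027) matched their high-dimensional lower bound. Bouland et al. (2023) amortized Gibbs sampling for games. For Lipschitz instances of (1), Wang et al. (2024) obtained $\widetilde O(\sqrt n\,\epsilon^{-5/3}+\epsilon^{-8/3})$ queries, building on Carmon et al. (2021). These bounds are polynomial in $1/\epsilon$. From Anonymous (2027) we take the idea of balancing capped searches across scales and accounting for progress with KL divergence.

**High-accuracy optimization.** Apers & Gribling (2023) give a quantum interior point method and the cutting-plane benchmark in Table 1. Results for linear programs do not transfer directly to (1). Approximating one Euclidean ball takes exponentially many halfspaces, and lifted formulations add variables for each constraint. For a single black-box body, Childs (2026) and Augustino et al. (2026) prove quantum lower bounds nearly linear in $d$. In streams, $\widetilde O(\sqrt d)$ passes are known for linear programs (Liu et al., 2023). The algorithm of Assadi et al. (2019) for general LP-type problems uses a number of passes linear in $d$.

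**Techniques.** Our construction iterates the entropic barrier of Bubeck & Eldan (2015). Annealing in about $\sqrt d$ stages is due to Kalai & Vempala (2006), and the scaling argument in Lemma 5.3 follows Lovász & Vempala (2006). Sampling constraints to reduce the number of violators goes back to Clarkson (1995). We analyze it with the PAC-Bayes argument of McAllester (1999). Handling about $\ell^2$ constraints every $\ell$ steps resembles the update schedule of robust interior point methods (Cohen et al., 2019).

## 3 Preliminaries: the query model and the lifted problem

Throughout, $n\ge d\ge2$, $0<\epsilon\le1/2$, and $L:=\log(2/\epsilon)$. We write $\mathbb B(x,r)$ for a Euclidean ball.

**Query models.** A *description query* is the map

$$|i,w\rangle\mapsto|i,w\oplus\mathrm{enc}(f_i)\rangle,$$

where $\mathrm{enc}$ is any fixed-length encoding of the admissible functions. For affine functions this is the usual row query. In this model all other computation is free, including exact sampling from known distributions. A *comparison query* returns only the bit $\mathbf 1[f_i(x)\le s]$. One function evaluation implements it. Only the index $i$ will ever be in superposition.

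**The lifted problem.** Put $m:=d+1$ and

$$K_0:=\mathcal X\times[0,4],\qquad K_i:=\{(x,s)\in K_0:f_i(x)\le s\}.$$

Write $s(z)$ for the last coordinate of $z\in\mathbb R^m$. Problem (1) minimizes $s$ over $\bigcap_iK_i$. Every $K_i$ contains $\mathcal X\times[1,4]$.

**Proposition 3.1 (Standard facts).**

(a) Marginals of log-concave functions are log-concave (Prékopa, 1973).

(b) Under a log-concave density, a closed halfspace containing the mean has probability at least $1/e$. A real log-concave variable satisfies $\|Y\|_4\le C\|Y\|_1$ for a universal $C$ (Lovász & Vempala, 2007).

(c) Suppose a density on an open convex set is proportional to $e^{-V}$, with $V$ smooth and $\nabla^2V\succ0$. Then bounded smooth $w$ satisfy $\operatorname{Var}w\le\mathbb E[\nabla w^\top(\nabla^2V)^{-1}\nabla w]$ (Brascamp & Lieb, 1976; Bobkov & Ledoux, 2000).

(d) Let $u$ be convex, bounded below, and finite exactly on a bounded open convex set $\Omega$. Define
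$$A(\lambda):=\log\int e^{\lambda\cdot y-u(y)}dy,\qquad\psi(z):=\sup_\lambda\{\lambda\cdot z-A(\lambda)\}.$$
Then $\psi$ is smooth on $\Omega$ and infinite elsewhere. For $z\in\Omega$, the function
$$\rho_z(y):=\exp\big(\nabla\psi(z)\cdot(y-z)+\psi(z)-u(y)\big)\tag{2}$$
is a probability density with mean $z$ and covariance $\nabla^2\psi(z)^{-1}$ (Barndorff-Nielsen, 1978, Chapter 9).

(e) If $\widetilde\Pi(E)=1$ and $w$ is bounded, then $\mathbb E_{\widetilde\Pi}w\le\mathrm{KL}(\widetilde\Pi\|\Pi)+\log\mathbb E_\Pi[e^w\mathbf 1_E]$. This is the Gibbs variational inequality.

**Proposition 3.2 (Quantum search; Boyer et al., 1998).** If an unknown number $r\ge1$ of $n$ items are marked, one can find a marked item with $O(\sqrt{n/r})$ expected tests. By symmetry, the item is uniform among marked items, independently of the running time.

## 4 Algorithm

### 4.1 Main Challenges and Algorithm Design

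**Avoiding chains of discoveries.** With all constraints known, annealing reaches the optimum in about $\sqrt d\,L$ stages. With most constraints unread, imposing a violated one moves the distribution. That move can expose another constraint, and the process can continue for about $d$ rounds. We therefore want to impose constraints early, without moving the distribution.

**Several nested distributions.** We maintain random points $X_G,\dots,X_0$ with $\mathbb E[X_g\mid X_{g+1}]=X_{g+1}$. Higher levels are more concentrated. A few samples reveal whether a constraint usually holds at level $g$. If so, it almost always holds at level $g+1$, and we can impose it there at negligible cost. The *height* of a constraint is the lowest level at which it usually holds. Our task is to keep every height below $G$.

**Balancing searches across time scales.** Over $\ell$ stages, the joint law moves by $O(\ell^2)$ in KL divergence. A random sample of somewhat more than $\ell^2$ constraints then controls most of the others for those stages. Collecting it costs about $\ell\sqrt n$ queries. Each time scale thus costs about $\sqrt n$ per stage.

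### 4.2 Algorithm

**The martingale.** Given lists $S_0,\dots,S_G\subseteq[n]$, set

$$P_g:=K_0\cap\bigcap_{i\in S_g}K_i,\qquad\Omega_g:=\operatorname{int}(P_0\cap\dots\cap P_g).$$

Let $u_0:=0$ on $\Omega_0$. Given $u_g$, obtain $A_g,\psi_g,\rho_{g,z}$ from Proposition 3.1(d), and put

$$u_{g+1}:=k\psi_g\quad\text{on }\Omega_{g+1}.$$

Each $u_g$ is infinite outside $\Omega_g$. For $\tau\in\mathbb R$, define

$$\Phi(\tau):=-\log\int e^{-\tau s(z)-u_G(z)}dz.$$

Draw $X_G$ from the density $\pi:=e^{\Phi(\tau)-\tau s-u_G}$. Then draw $X_g\sim\rho_{g,X_{g+1}}$ for $g=G-1,\dots,0$. Call the joint law $\Pi$.

Among Markov martingales with $X_g\in P_g$, this law maximizes the conditional entropies, weighted by $k^{G-g}$, minus $\tau\mathbb E s(X_G)$. This explains the name and is not used in the proofs.

**Parameters.** Fix $\eta\in(0,1]$, and set

$$J:=\lceil3/\eta\rceil,\qquad I:=\lceil\log_2(J\log_dn)\rceil+1,\qquad G:=(4I)^J+2,$$

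$$k:=\lceil C_1G^2\log^2(4Gn)\rceil,\qquad\delta_0:=e^{G/4-\sqrt k/10}.$$

With $C_0$ from Lemma 5.2, choose the universal constant $C_1$ so that

$$(C_0k)^G\,n\,\delta_0\le10^{-7}.\tag{3}$$

Let $\nu_g:=m(1+k+\dots+k^g)$ and $D:=\nu_G$. The annealing schedule is

$$h:=\frac1{1000\sqrt D},\qquad\tau_t:=e^{th}-1,\qquad T:=\Big\lceil\frac1h\log\Big(1+\frac{100D}\epsilon\Big)\Big\rceil.$$

The search parameters are

$$B:=\lceil T^{1/J}\rceil,\qquad\zeta:=\log\big(200J(G+2)^2T\big),\qquad\Lambda_j:=\sqrt{18\zeta G}\,B^{j+3/2}.$$

**Heights.** Let $\Pi_t$ be the law given by $\tau_t$ and the lists at the start of stage $t$. Write $p_{t,g}(i):=\Pi_t(X_g\notin K_i)$. We draw $O(\zeta+\log n)$ independent copies of the martingale, called *probes*, and let $\widehat p_{t,g}(i)$ be the empirical frequency of this event. Define

$$H_t(i):=\min\{g:\widehat p_{t,g}(i)\le1/8\},$$

with $H_t(i):=G+1$ if there is no such level. The same probes serve all indices, so $H_t(i)$ can be computed in superposition.

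> **Algorithm 1: MinMax$(\epsilon,\eta)$**
>
> Start with empty lists $S_0,\dots,S_G$. For $t=0,\dots,T$:
>
> 1. Draw the probes from $\Pi_t$.
> 2. If $t=T$, draw a fresh $X_G=(\widehat x,\widehat s)$, and return $\widehat x$ and $S:=\{1\}\cup\bigcup_gS_g$.
> 3. For each $j\in[J]$ such that $B^{j-1}$ divides $t$, let $t_0:=B^j\lfloor t/B^j\rfloor$. For all $0\le a\le G+1$ and $0\le b\le G-1$, add $\mathrm{Collect}(U,\Lambda_j)$ to $S_{b+1}$, where
> $$U:=\{i:H_{t_0}(i)=a,\ H_t(i)=b\}.$$

The routine Collect gathers random elements of $U$ until a fixed query budget runs out (Section 6.1).

### 4.3 Main Theorems

For a sufficiently large constant $c=c(\eta)$, let

$$\Gamma:=(\log_24n)^{(2+\log_2\log_dn)^c}.$$

This is polylogarithmic in $n$ when $n\le\mathrm{poly}(d)$. It is always at most $2^{\mathrm{poly}(\log\log n)}$.

**Theorem 4.1 (Main theorem).** *Fix $\eta\in(0,1]$. There is a quantum algorithm for (1) that makes*

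$$O_\eta\big(\sqrt n\,(\sqrt d\,L)^{1+\eta}\,\Gamma\big)$$

*description queries on every execution. It returns $\widehat x\in\mathcal X$ and a nonempty set $S$ of indices whose descriptions it has read. With probability at least $0.95$,*

$$\max_{i\in[n]}f_i(\widehat x)\le\min_{x\in\mathcal X}\max_{i\in S}f_i(x)+\epsilon.\tag{4}$$

*In particular, $\widehat x$ is then $\epsilon$-optimal.*

**Theorem 4.2 (Black-box functions).** *Fix $\eta\in(0,1]$ and $\alpha\ge1$. There is a constant $C=C(\eta,\alpha)$ such that the following holds. Suppose $n\ge d^C$, $\epsilon\ge d^{-\alpha}$, and $\mathcal X$ has a membership test and satisfies $\mathbb B(0,d^{-\alpha})\subseteq\mathcal X\subseteq\mathbb B(0,d^\alpha)$. Then an $\epsilon$-optimal point can be found with probability at least $0.9$ using either*

*(i) $O(\sqrt n\,(\sqrt d\,L)^{1+\eta}\,\Gamma)$ quantum comparison queries, or*

*(ii) $O(n\sqrt d\,L\,\Gamma)$ classical comparison queries.*

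*The same bounds hold for all other operations if real arithmetic, membership in $\mathcal X$, passing a stored point to the oracle, and, in (i), coherent reads of classical memory have unit cost.*

**Corollary 4.3 (Almost optimality).** *For $n\ge2d$ and $\epsilon\le1/3$, the bounded-error description-query complexity of (1) on $[0,1]^d$ lies between $\Omega(\sqrt{nd})$ and $\sqrt{nd}\,L\,n^{o(1)}$.*

**Corollary 4.4 (Convex programs and atomic problems).** *Each of the following can be solved with probability $0.9$ within the bound of Theorem 4.1, where a query returns the description of one set.*

*(i) Let $Q_1,\dots,Q_n$ be closed convex sets with $\mathbb B(0,r)\subseteq\bigcap_iQ_i\subseteq\mathbb B(0,R)$. Given a unit vector $v$, find a point of $\bigcap_iQ_i$ minimizing $v\cdot x$ within $\epsilon R$. Here $L$ is replaced by $\log(2R/(r\epsilon))$.*

*(ii) Let $\mathcal A_1,\dots,\mathcal A_n\subseteq\mathbb B(0,1)$ be nonempty compact sets, and let $\mathcal L:\mathbb R^d\to\mathbb R$ be a known $1$-Lipschitz convex loss. Find a convex combination of at most $d+1$ atoms minimizing $\mathcal L$ over $\operatorname{conv}\bigcup_i\mathcal A_i$ within $\epsilon$.*

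Part (ii) covers normalized group Lasso with $d$ samples and $n$ groups. The groups may have any size and any norm, and a query reads one group.

**Corollary 4.5 (Streams).** *For fixed $\eta\in(0,1]$, a classical algorithm solves (1) with probability $0.9$ in $\sqrt d\,L\,(\log n)^{O_\eta(1)}$ passes over the descriptions. It stores $O_\eta(n^\eta dL^2)$ descriptions and polylogarithmically many points. Workspace for computation between passes is not charged.*

### 4.4 The accuracy interface

**Definition 4.6.** A run is *accurate* if the following conditions hold.

(i) $|\widehat p_{t,g}(i)-p_{t,g}(i)|\le1/100$ for all $t,g,i$.

(ii) Suppose $\mathrm{Collect}(U,\Lambda)$ is called at stage $t$ for level $g$ and returns $U'$. If $|U|\le\Lambda^2$, then $U'=U$. Moreover, every law $\widetilde\Pi$ under which $X_g\in\bigcap_{i\in U'}K_i$ almost surely satisfies

$$\sum_{i\in U}\widetilde\Pi(X_g\notin K_i)\le\frac{\sqrt{|U|}}\Lambda\big(\mathrm{KL}(\widetilde\Pi\|\Pi_t)+\zeta\big).\tag{5}$$

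Inequality (5) holds for all such laws at once. It therefore applies to later states of the algorithm, although they depend on $U'$.

## 5 Convergence

The first four lemmas hold for arbitrary lists and are proved in Appendix A. A tilde marks objects built from enlarged lists $\widetilde S_g\supseteq S_g$. A dot denotes a derivative in $\tau$.

**Lemma 5.1 (One level amplifies containment).** *For $g<G$ and measurable $\phi:\mathbb R^m\to[0,1]$,*

$$\Pi\Big(\mathbb E[\phi(X_g)\mid X_{g+1}]\ge\mathbb E\phi(X_g)+\tfrac1{10}\Big)\le\delta_0.$$

*Consequently, for closed convex $K$, if $\Pi(X_g\notin K)\le1/4$ then $\Pi(X_{g+1}\notin K)\le\delta_0$.*

**Lemma 5.2 (Cost of imposing constraints).** *We have $\widetilde\Phi\ge\Phi$. For a universal constant $C_0\ge2$, the law $\Pi$ at parameter $\tau$ satisfies*

$$1-e^{\Phi(\tau)-\widetilde\Phi(\tau)}\le(C_0k)^G\sum_{g=0}^G\Pi(X_g\notin\widetilde P_g).$$

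**Lemma 5.3 (Effective dimension).** *We have $\dot\Phi(\tau)=\mathbb Es(X_G)$, and*

$$0\le-\ddot\Phi(\tau)\le\frac{16D}{(1+\tau)^2}\quad(\tau>-1),\qquad\dot\Phi(\tau)\le\inf_{\Omega_G}s+\frac D\tau\quad(\tau>0).$$

*Also, $\nabla\psi_g(z)\cdot(y-z)\le\nu_g$ for all $y,z\in\Omega_g$.*

**Lemma 5.4 (Divergence between states).** *If $\Pi$ and $\widetilde\Pi$ have parameters $\tau$ and $\widetilde\tau$, then*

$$\mathrm{KL}(\widetilde\Pi\|\Pi)\le\widetilde\Phi(\widetilde\tau)-\Phi(\tau)-(\widetilde\tau-\tau)\,\mathbb E_{\widetilde\Pi}s(X_G).$$

We first use these lemmas to show that the state moves slowly, whichever constraints Collect returns.

**Lemma 5.5 (Slow movement).** *In an accurate run, $\mathrm{KL}(\Pi_{t'}\|\Pi_t)\le10^{-4}(t'-t)^2$ for all $t\le t'$.*

*Proof.* Let $\Phi_v$ be the function $\Phi$ at the start of stage $v$. Put $w_v:=1+\tau_v$ and $e_v:=\dot\Phi_v(\tau_v)$.

An index $i$ inserted at stage $v$ goes to level $b+1$, where $b=H_v(i)$. Accuracy gives $p_{v,b}(i)\le1/4$, so Lemma 5.1 gives $p_{v,b+1}(i)\le\delta_0$. By Lemma 5.2 and (3), the function $E:=\Phi_{v+1}-\Phi_v$ satisfies

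$$E\ge0,\qquad E(\tau_v)\le10^{-6}=Dh^2.$$

Lemma 5.3 gives $\ddot E\le16D/(1+\tau)^2$. Expanding $E(\tau_v\pm hw_v)\ge0$ yields

$$hw_v|\dot E(\tau_v)|\le Dh^2+\frac{8Dh^2}{(1-h)^2}\le17Dh^2.$$

On $[\tau_v,\tau_{v+1}]$, the derivative $\dot\Phi_{v+1}$ varies by at most $16D(w_v^{-1}-w_{v+1}^{-1})\le16Dh/w_v$. Hence $|e_{v+1}-e_v|\le33Dh/w_v$. Since $w_v$ increases, for $v<t'$ and $\tau$ in this interval,

$$|\dot\Phi_{v+1}(\tau)-e_{t'}|\le33Dh(t'-v)/w_v.$$

The interval has length at most $2hw_v$. By Lemma 5.4,

$$\begin{aligned}\mathrm{KL}(\Pi_{t'}\|\Pi_t)&\le\sum_{v=t}^{t'-1}\Big(\Phi_{v+1}(\tau_v)-\Phi_v(\tau_v)+\int_{\tau_v}^{\tau_{v+1}}(\dot\Phi_{v+1}-e_{t'})\,d\tau\Big)\\&\le67Dh^2(t'-t)^2.\qquad\square\end{aligned}$$

The next lemma controls every constraint, including those never selected.

**Lemma 5.6 (Heights stay bounded).** *In an accurate run, let $0\le j\le J$ and let $B^j$ divide $t_0$. For every $i$ and every $t\in[t_0,\min\{t_0+B^j,T\}]$,*

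$$H_t(i)\le H_{t_0}(i)+(4I)^j.$$

*Proof.* We use induction on $j$.

**One stage.** Let $g=H_t(i)$. If $g\ge G$, then $H_{t+1}(i)\le g+1$ trivially. Otherwise Lemma 5.1 gives $p_{t,g+1}(i)\le\delta_0$. By Lemma 5.5 and Pinsker's inequality, one stage changes this probability by at most $1/100$. Thus $\widehat p_{t+1,g+1}(i)\le1/8$, which proves the case $j=0$.

**Nested sets.** Let $j\ge1$, $R:=(4I)^{j-1}$ and $\Delta:=R+2$. Call the multiples of $B^{j-1}$ in $[t_0,t_0+B^j)\cap[0,T]$ *checkpoints*. There are at most $B$ of them. Fix $a$, and define

$$V_q:=\{i:H_{t_0}(i)=a,\ H_t(i)\ge a+q\Delta\text{ at some checkpoint }t\}.$$

Take $i\in V_{q+1}$. Let $t$ be its first checkpoint with height at least $a+q\Delta$, and put $b:=H_t(i)$. The induction hypothesis gives $b\le a+q\Delta+R$. At some later checkpoint $t'$ we therefore have $H_{t'}(i)\ge b+2$. In particular, $b\le G-1$.

At stage $t$, the algorithm called Collect on

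$$U=\{i':H_{t_0}(i')=a,\ H_t(i')=b\}\subseteq V_q$$

and inserted the result at level $b+1$. Each member of $U$ with height at least $b+2$ at stage $t'$ has $p_{t',b+1}>1/9$. By (5) and Lemma 5.5, the number of such members is at most

$$\frac{9\sqrt{|U|}\,(B^{2j}+\zeta)}{\Lambda_j}\le\frac{18\zeta B^{2j}\sqrt{|V_q|}}{\Lambda_j}.$$

There are at most $GB^2$ triples $(t,t',b)$. The definition of $\Lambda_j$ now gives

$$|V_{q+1}|\le\frac{\Lambda_j}B\sqrt{|V_q|}.\tag{6}$$

**The sets become empty.** Put $y_q:=B^2|V_q|/\Lambda_j^2$. Then $y_0\le n$ and $y_{q+1}\le\sqrt{y_q}$. Since $T\ge\sqrt d$,

$$y_{I-1}\le n^{2^{-(I-1)}}\le d^{1/J}\le B^2.$$

Thus $|V_{I-1}|\le\Lambda_j^2$. Every set $U\subseteq V_{I-1}$ considered above is inserted in full, so none of its members later reaches height $b+2$. Hence $V_I$ is empty.

Heights at checkpoints therefore rise by less than $I\Delta$. Every time in the lemma's range is within $B^{j-1}$ stages after a checkpoint, which adds at most $R$. Finally, $I(R+2)+R\le4IR$. $\square$

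**Theorem 5.7 (Correctness).** *After an accurate run, the final draw satisfies (4) with probability at least $0.99-10^{-7}$.*

*Proof.* Initially the lists are empty and $\tau_0=0$. The law is invariant under $s\mapsto4-s$, so $\mathbb Es(X_0)=2$. Apply Lemma 5.1 with $\phi=1-s/4$ on $K_0$. The martingale property gives $\Pi_0(s(X_1)<1)\le\delta_0$. Hence $H_0(i)\le1$ for all $i$.

Since $T\le B^J$, Lemma 5.6 gives $H_T(i)\le G-1$. Repeated use of Lemma 5.1 gives $p_{T,G}(i)\le\delta_0$. The final draw thus lies in every $K_i$, except with probability $n\delta_0\le10^{-7}$.

By Lemma 5.3, $\tau_T\ge100D/\epsilon$, and Markov's inequality, with probability at least $0.99$ we have

$$\widehat s\le\inf_{\Omega_G}s+\epsilon\le\min_x\max_{i\in S}f_i(x)+\epsilon.$$

Together these events imply (4). $\square$

## 6 Implementing the search and composing the guarantees

### 6.1 Capped collection

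> **Algorithm 2: Collect$(U,\Lambda)$**
>
> Start with $U'=\varnothing$ and run $\lceil2\zeta\rceil$ epochs. In each epoch, repeatedly apply Proposition 3.2 to $U\setminus U'$ and add each item found to $U'$. End the epoch after $\lceil C_2\Lambda\sqrt n\rceil$ tests, for a large universal constant $C_2$. Return $U'$.

**Proposition 6.1.** *Collect uses $O(\zeta\Lambda\sqrt n)$ tests of membership in $U$. Conditional on any preceding history, it satisfies Definition 4.6(ii) with probability at least $1-2e^{-\zeta}$.*

*Proof.* Assume $U\ne\varnothing$, and let $N:=\min\{|U|,\lceil\Lambda\sqrt{|U|}\rceil\}$. Without a cap, the expected cost of finding $N$ items is at most a constant times

$$\sum_{r=0}^{N-1}\sqrt{\frac n{|U|-r}}\le\frac{2N\sqrt n}{\sqrt{|U|}}\le4\Lambda\sqrt n.$$

By Markov's inequality, each epoch completes these $N$ items with conditional probability at least $1/2$. All epochs fail with probability at most $e^{-\zeta}$.

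For the analysis, extend the sequence of found items by uniform draws from the remaining ones. Its first $N$ items form a uniformly random subset $U''\subseteq U$. If $N=|U|$ and collection succeeds, the claim is immediate.

Otherwise, let $v(z)$ be the fraction of $i\in U$ with $z\notin K_i$. A fixed $z$ lies in all sets indexed by $U''$ with probability at most $e^{-Nv(z)}$. Therefore

$$Z:=\mathbb E_{\Pi_t}\Big[e^{Nv(X_g)}\,\mathbf 1\Big[X_g\in\bigcap_{i\in U''}K_i\Big]\Big]$$

has expectation at most one over $U''$. Except with probability $e^{-\zeta}$, we have $Z\le e^\zeta$. When also $U''\subseteq U'$, Proposition 3.1(e) gives, for every admissible $\widetilde\Pi$,

$$\sum_{i\in U}\widetilde\Pi(X_g\notin K_i)\le\frac{|U|}N\big(\mathrm{KL}(\widetilde\Pi\|\Pi_t)+\zeta\big).\tag{7}$$

This implies (5). $\square$

### 6.2 Proof of Theorem 4.1

If $\sqrt d\,L>\sqrt n$, read the whole input. Otherwise run Algorithm 1, noting that $\zeta=O_\eta(\log n)$.

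**Failure probability.** By Hoeffding's inequality, Definition 4.6(i) fails with probability at most $0.01$. This remains true if each probe is drawn with total variation error $10^{-3}$. There are at most $J(G+2)^2T$ calls to Collect, so condition (ii) fails with probability at most $0.01$. Theorem 5.7 then gives success probability at least $0.95$.

**Queries.** A coherent test of membership in $U$ costs two description queries. Reading a collected function costs one. Scale $j$ is used at no more than $B^{J-j+1}$ stages. The total is therefore

$$O\Big(\sum_{j=1}^JB^{J-j+1}G^2\zeta\Lambda_j\sqrt n\Big)=O_\eta\big(G^{5/2}\zeta^{3/2}\,T^{1+5/(2J)}\sqrt n\big).\tag{8}$$

We have $T=O(\sqrt D\log(D/\epsilon))$ and $D\le2mk^G$. Also, $k=(\log_2 4n)^{O_\eta(1)}$ and $G\le(2+\log_2\log_dn)^{O_\eta(1)}$. Substitution gives the stated bound. $\square$

### 6.3 Proof of Theorem 4.2

Algorithm 1 needs full descriptions only to draw from $\Pi_t$. Appendix B replaces them by membership tests.

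**Proposition 6.2 (Sampling the martingale).** *Assume the bounds on $\mathcal X$ in Theorem 4.2, and let $\Xi:=Dd^\alpha/\epsilon$. One can sample from $\Pi_t$ within total variation $10^{-3}$ using $\Xi^{O(G^3)}$ arithmetic operations and membership tests for $P_0,\dots,P_G$.*

Here $\log\Xi=O_\alpha(\log d+G\log k)$. The quantity $G$ is polylogarithmic in $\log_dn$, and $G^4\log k$ is polynomial in $\log\log n$. Consequently, for $n\ge d^C$ with $C$ large enough, all probes together need at most $n^{0.1}$ operations and membership tests.

By (8), the lists contain at most $n^{0.6}$ indices, again for large $C$. A membership test for $P_g$ searches a stored list for a violated constraint. Quantumly this takes $\widetilde O(n^{0.3})$ comparisons, with negligible error. Drawing the probes thus costs $\widetilde O(n^{0.4})$ in total.

Each test in Collect uses $O_\eta(G\log n)$ comparisons at stored probes and one lookup in $U'$. These factors are absorbed in $\Gamma$, which proves (i).

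For (ii), compute all heights at every stage, at total cost $O_\eta(nTG\log n)$. Implement Collect by drawing $N$ elements directly, with $N$ as in Proposition 6.1. Drawing the probes now costs $O(n^{0.7})$. $\square$

## 7 Conclusion, Limitation, and Discussion

**Conclusion.** In the description-query model, minimizing the maximum of arbitrary bounded convex functions costs almost as little as finding $d$ marked items among $n$.

**Limitation.** Theorem 4.1 counts queries only. Theorem 4.2 also bounds computation, but its constant $C$ is very large. We do not remove the subpolynomial loss or prove that the dependence on $\log(1/\epsilon)$ is optimal. We also do not improve the entry-query bound of Anonymous (2027) in its regime, where it is already tight up to logarithms.

**Discussion.** It remains open whether $\widetilde O(\sqrt{nd})$ quantum evaluations suffice for every $n\ge d$. Within this approach, the main obstacle is the cost of sampling the martingale from membership tests.

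## References

- A. Ambainis. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
- Anonymous. Quantum Lasso: Closing the gap in high dimensions via adaptive Frank–Wolfe. ICLR submission, 2027.
- S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215, 2023.
- D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.
- S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
- B. Augustino et al. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.
- O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.
- S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.
- A. Bouland, Y. Getachew, Y. Jin, A. Sidford, and K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. *ICML*, 2023.
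- M. Boyer, G. Brassard, P. Høyer, and A. Tapp. Tight bounds on quantum searching. *Fortschritte der Physik*, 1998.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis*, 1976.
- S. Bubeck and R. Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*, 2015.
- Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.
- Y. Chen and R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. *ICALP*, 2023.
- A. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- M. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.
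- A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.
- S. C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. *ICALP*, 2023.
- L. Lovász and S. Vempala. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. *JCSS*, 2006.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 1999.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.
- H. Wang, C. Zhang, and T. Li. Near-optimal quantum algorithm for minimizing the maximal loss. *ICLR*, 2024.

## A Proofs for Section 5

### A.1 Proof of Lemma 5.1

Let $F_g:=\phi$, and for $g\le j<G$ define $F_{j+1}(z):=\mathbb E_{\rho_{j,z}}F_j$. These functions take values in $[0,1]$, and $F_{j+1}$ is smooth on $\Omega_j$.

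Let $X\sim\rho_{j,z}$ have covariance $\Sigma(z)$. Differentiating the exponential family gives

$$\nabla F_{j+1}(z)=\Sigma(z)^{-1}\operatorname{Cov}(X,F_j(X)).$$

By Cauchy–Schwarz,

$$\nabla F_{j+1}^\top\Sigma\,\nabla F_{j+1}\le\operatorname{Var}F_j(X)\le1/4.\tag{9}$$

Condition on the levels above $j+1$, if there are any. The density of $X_{j+1}$ is then proportional to $e^{-k\psi_j+\text{linear}}$ on $\Omega_{j+1}$. Its potential has Hessian $k\Sigma^{-1}$.

We use the standard passage from a Poincaré inequality to exponential concentration. Under this conditional law, put $M(\theta):=\mathbb Ee^{\theta(F_{j+1}-\mathbb EF_{j+1})}$. Proposition 3.1(c), applied to $e^{\theta F_{j+1}/2}$, and (9) give

$$M(\theta)-M(\theta/2)^2\le\frac{\theta^2}{16k}M(\theta).$$

Iterate from $\theta=\sqrt k$. The variable is bounded and centered, so $M(\theta/2^r)^{2^r}\to1$. Hence

$$\log M(\sqrt k)\le-\sum_{r\ge0}2^r\log(1-4^{-r}/16)\le1/4.$$

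The difference $F_{g+1}(X_{g+1})-\mathbb E\phi(X_g)$ is a sum of at most $G$ such martingale increments. Its exponential moment at $\sqrt k$ is at most $e^{G/4}$. Markov's inequality proves the first claim.

Now take $\phi=\mathbf 1_{K^c}$. If $z\notin K$, some closed halfspace contains $z$ and misses $K$. The density $\rho_{g,z}$ is log-concave with mean $z$. Proposition 3.1(b) gives $F_{g+1}(z)\ge1/e>1/4+1/10$, which proves the second claim. $\square$

### A.2 Proof of Lemma 5.2

Increasing $u_g$ decreases $A_g$ and increases $\psi_g$. By induction, $\widetilde u_g\ge u_g$, and so $\widetilde\Phi\ge\Phi$.

**A one-dimensional inequality.** Let $Y$ be centered and log-concave. Let $q\in[0,1]$ be any random variable on the same space, with mean $\bar q$. We claim that

$$\mathbb E[(1-q)e^Y]\ge1-C_0\bar q.\tag{10}$$

Put $\sigma^2:=\mathbb EY_+^2$. Since $\|Y\|_1=2\mathbb EY_+\le2\sigma$, Proposition 3.1(b) gives $\|Y\|_4^2\le C'\sigma^2$. Use $e^y\ge1+y+y_+^2/2$ and Cauchy–Schwarz to obtain

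$$\mathbb E[(1-q)e^Y]\ge1-\bar q-\sigma\sqrt{\bar q}+\frac{\sigma^2}2\big(1-C'\sqrt{\bar q}\big).$$

If $C'\sqrt{\bar q}\le1/2$, the right side is at least $1-2\bar q$. Otherwise (10) is trivial for $C_0:=\max\{2,4C'^2\}$.

**Passing through the levels.** On $\Omega_g$, let $q_g:=1-e^{u_g-\widetilde u_g}\in[0,1]$. By (2), the definition of $\widetilde\psi_g$, and (10),

$$e^{\psi_g(z)-\widetilde\psi_g(z)}=\inf_\lambda\mathbb E_{X\sim\rho_{g,z}}\big[(1-q_g(X))e^{\lambda\cdot(X-z)}\big]\ge1-C_0\mathbb E_{\rho_{g,z}}q_g.$$

Bernoulli's inequality gives, almost everywhere,

$$q_{g+1}(z)\le\mathbf 1[z\notin\widetilde P_{g+1}]+C_0k\,\mathbb E_{\rho_{g,z}}q_g.$$

Take expectations under $\Pi$ and iterate from $q_0=\mathbf 1_{\widetilde P_0^c}$, which also holds almost everywhere. The lemma follows because $\mathbb E_\pi q_G=1-e^{\Phi(\tau)-\widetilde\Phi(\tau)}$. $\square$

### A.3 Proof of Lemma 5.3

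We show by induction that

$$(\tau,y)\longmapsto u_g(y/\tau)-(\nu_g-m)\log\tau\tag{11}$$

is jointly convex for $\tau>0$. For $g=0$, it is the convex indicator of a convex cone.

Suppose (11) is convex at level $g$. For fixed $\lambda$, Proposition 3.1(a) shows that

$$-\log\int e^{\lambda\cdot y-u_g(y/\tau)}\,\tau^{\nu_g-m}\,dy=-A_g(\tau\lambda)-\nu_g\log\tau\tag{12}$$

is convex in $\tau$. Add $\lambda\cdot z$ and take the supremum over $\lambda$. It follows that

$$\Psi_g(\tau,z):=\psi_g(z/\tau)-\nu_g\log\tau$$

is jointly convex. Multiply by $k$ and restrict to the cone over $\Omega_{g+1}$. Since $k\nu_g=\nu_{g+1}-m$, this completes the induction.

In (12), take $g=G$ and let $\lambda$ be minus the last coordinate vector. Then $\Phi(\tau)-D\log\tau$ is convex. Direct differentiation gives $\dot\Phi=\mathbb Es(X_G)$ and

$$0\le-\ddot\Phi=\operatorname{Var}s(X_G)\le D/\tau^2\qquad(\tau>0).$$

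The variance is also at most $4$ for every $\tau$. Using this for $\tau\le1$ proves the stated bound on $\ddot\Phi$. As $\tau\to\infty$, we have $\dot\Phi(\tau)\to\inf_{\Omega_G}s$. Integrating $D/\tau^2$ proves the bound on $\dot\Phi$.

Finally, $\theta\mapsto\Psi_g(1+\theta,z+\theta y)$ is convex and tends to $-\infty$ as $\theta\to\infty$. Its derivative at zero, $\nabla\psi_g(z)\cdot(y-z)-\nu_g$, is therefore nonpositive. $\square$

### A.4 Proof of Lemma 5.4

Let $a_g:=\mathbb E_{\widetilde\Pi}[(\widetilde u_g-u_g)(X_g)]\ge0$, so that $a_0=0$. At the top level,

$$\mathrm{KL}(\widetilde\pi\|\pi)=\widetilde\Phi(\widetilde\tau)-\Phi(\tau)-(\widetilde\tau-\tau)\mathbb E_{\widetilde\Pi}s(X_G)-a_G.$$

The densities $\widetilde\rho_{g,z}$ and $\rho_{g,z}$ have the same mean, so the linear terms in (2) vanish in expectation. Thus

$$\mathbb E_{\widetilde\Pi}\,\mathrm{KL}\big(\widetilde\rho_{g,X_{g+1}}\|\rho_{g,X_{g+1}}\big)=a_{g+1}/k-a_g\le a_{g+1}-a_g.$$

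Nonnegativity of KL shows, from the top down, that every $a_g$ is finite. Summing by the chain rule proves the lemma. $\square$

## B Proof of Proposition 6.2

### B.1 Integration with approximate values

We use the following result of Applegate & Kannan (1991). Let $w$ be $M$-Lipschitz on a cube in $\mathbb R^m$ of side at most $2M$, and within a constant of a concave function. Given evaluations of $w$, one can estimate $\log\int e^w$ within $\delta$ with probability $1-p$. One can also sample the density proportional to $e^w$ within total variation $\delta$. Both take $\mathrm{poly}(m,M,1/\delta,\log(1/p))$ operations.

**Lemma B.1.** *Let $M\ge1$, and let $w$ be concave and $M$-Lipschitz on a centered cube $\mathcal C$ of side at most $2M$. Let $Q$ be a convex body with $\mathbb B(0,1/M)\subseteq Q\subseteq\mathcal C$. Given membership tests for $Q$ and values of $w$ within $\delta\le1/10$, both tasks can be performed on $Q$ with error $O(\delta)$ and cost $\mathrm{poly}(m,M,1/\delta,\log(1/p))$. The constant in $O(\delta)$ is universal.*

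*Proof.* Put $W:=m+M^2\sqrt m$. Rescaling and the Lipschitz bound give

$$\int_{(1+y)Q\cap\mathcal C}e^w\le e^{Wy}\int_Qe^w\qquad(y\ge0).$$

Subtract $(W/\delta)(\|x\|_Q-1)_+$ from $w$, where the gauge $\|x\|_Q$ is computed by bisection. The result is concave, and the integral of its exponential over $\mathcal C$ is between $1$ and $(1-\delta)^{-1}$ times $\int_Qe^w$.

Evaluate this function approximately on a grid of spacing $\delta$ divided by $m$ times its Lipschitz bound. Compute values only when needed, store them, and interpolate linearly on the standard triangulation. The interpolant has a polynomial Lipschitz constant and error $O(\delta)$. Apply the cited result. $\square$

### B.2 Recursion over the levels

The errors must grow only by a polynomial factor at each level. We track them explicitly.

Move the origin to the point $(0,5/2)\in\mathbb R^d\times\mathbb R$. With $r:=d^{-\alpha}$ and $R:=d^\alpha+3$, every $\Omega_g$ contains the open ball of radius $r$ and lies in $\mathbb B(0,R)$. Lemma 5.3 gives

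$$\|\nabla\psi_g(z)\|\le\frac D{\gamma r}\quad\text{for }z\in(1-\gamma)\Omega_g,\qquad u_g(0)-\inf u_g\le\frac{DR}r.\tag{13}$$

Let $\mathcal T_g(M,\delta)$ be the following task. Given $\|\lambda\|_\infty\le M$, estimate $A_g(\lambda)$ within $\delta$, and sample the density proportional to $e^{\lambda\cdot y-u_g(y)}$ within total variation $\delta$. Lemma B.1 solves $\mathcal T_0$.

**Removing the boundary.** The concave function $w(y):=\lambda\cdot y-u_g(y)$ satisfies

$$\sup w-w(0)\le W':=\sqrt m\,MR+DR/r.$$

Concavity therefore gives

$$\int_{(1-\gamma)\Omega_g}e^w\ge(1-\gamma)^me^{-\gamma W'}\int_{\Omega_g}e^w.$$

Take $\gamma:=\delta/(10(m+W'))$. Restricting to $(1-\gamma)\Omega_g$ then loses at most a $\delta/10$ fraction of the mass.

Put $M':=D/(\gamma r)$. For $g\ge1$, (13) shows that on this smaller body $u_g$ equals $k$ times

$$\bar\psi(z):=\max_{\|\mu\|_\infty\le M'}\{\mu\cdot z-A_{g-1}(\mu)\}.$$

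The function $\bar\psi$ is convex and $\sqrt m\,M'$-Lipschitz on all of $\mathbb R^m$. By Lemma B.1, it suffices to evaluate it on $[-R,R]^m$ within a small constant multiple of $\delta/k$.

**Evaluating the maximum.** Let $v(\mu)$ be the concave function being maximized, and let $\mathcal C$ be its cube. Shrinking $\mathcal C$ toward a maximizer shows that, for $0<\kappa<1$,

$$0\le\max_{\mathcal C}v-\kappa\log\Big(\frac1{\operatorname{vol}\mathcal C}\int_{\mathcal C}e^{v/\kappa}\Big)\le O\big(\kappa m\log(\Xi M'/\kappa)\big).\tag{14}$$

Given $A_{g-1}$ within $\kappa/10$, Lemma B.1 estimates this logarithm within a constant. It therefore estimates $\bar\psi(z)$ within the right side of (14).

Thus $\mathcal T_g(M,\delta)$ reduces to $(\Xi M/\delta)^{O(1)}$ operations, membership tests, and instances of $\mathcal T_{g-1}(M',\delta')$, where

$$M'\le\Xi^{O(1)}M/\delta,\qquad\delta'\ge\frac{\delta}{\Xi^{O(1)}\log(\Xi M/\delta)}.$$

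Suppose initially that $M,1/\delta\le\Xi^{O(G)}$. Since $\Xi\ge k^G$, the logarithm is absorbed in $\Xi^{O(1)}$. Throughout the recursion we then have $1/\delta\le\Xi^{O(G)}$ and $M\le\Xi^{O(G^2)}$. The total cost is $\Xi^{O(G^3)}$. Giving each call failure probability $e^{-\Xi}$ preserves this bound.

**Drawing the chain.** Draw $X_G$ using $\mathcal T_G$, with $M=1+\tau_t\le\Xi^{O(1)}$ and $\delta=1/\Xi$. Given $X_{g+1}=z$, the boundary estimate and (13) show that, except with probability $O(\delta)$, the required parameter $\nabla\psi_g(z)$ lies in the next cube $\|\mu\|_\infty\le M'$.

Sample $\mu$ from the density proportional to $e^{(\mu\cdot z-A_g(\mu))/\kappa}$ on that cube, evaluating $A_g$ within $\kappa\delta$. For a sufficiently small $\kappa=\Xi^{-O(1)}$, (14) shows that $\mu$ is $\delta$-optimal except with probability $O(\delta)$.

Its optimality gap equals the KL divergence of $\rho_{g,z}$ from the tilted density with parameter $\mu$. Draw $X_g$ from the latter using $\mathcal T_g$. By Pinsker's inequality, the error at this level is $O(\sqrt\delta)$.

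Along the chain, the cubes have side at most $\Xi^{O(G)}$. The total error is $O(G/\sqrt\Xi)\le10^{-3}$ when $C_1$ is large enough. $\square$

## C Proofs of the corollaries

**Corollary 4.3.** We may assume $\sqrt d\,L\le\sqrt n$. Then $(\sqrt d\,L)^\eta\le n^{\eta/2}$, and $\Gamma=n^{o(1)}$ for fixed $\eta$. Letting $\eta$ decrease sufficiently slowly with $n$ proves the upper bound.

The lower bound is known for linear programs (Apers & Gribling, 2023). We verify it in our normalization. Form $d$ blocks of $w=\lfloor n/d\rfloor$ indices. In block $j$, one function is $x_j$ or $1-x_j$, and all remaining functions are zero. A $1/3$-optimal point reveals all $d$ binary choices, and hence their parity.

Relate two inputs when, in exactly one block, the nonzero function changes both position and type. Each input has $d(w-1)$ neighbors, all of opposite parity. At a position where two neighbors differ, the numbers of their respective neighbors that differ there are $w-1$ and $1$. The adversary bound (Ambainis, 2002) gives

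$$\Omega\Big(\sqrt{d^2(w-1)^2/(w-1)}\Big)=\Omega(\sqrt{nd}).\qquad\square$$

**Corollary 4.4(i).** On $\mathbb B(0,R)$, put

$$f_i(x):=v\cdot x+R(\|x\|_{Q_i}-1)_+.$$

These functions take values in an interval of length at most $3R^2/r$, and their minimax value is at most the optimum. Given $x$, let $\gamma:=\max\{1,\max_i\|x\|_{Q_i}\}$. Then $x/\gamma$ is feasible, and

$$v\cdot x/\gamma\le v\cdot x+R(\gamma-1)=\max_if_i(x).$$

Rescale and apply Theorem 4.1 with accuracy $\epsilon r/(3R)$. Quantum maximum finding computes $\gamma$ with $O(\sqrt n)$ further queries. $\square$

**Corollary 4.4(ii).** Normalize $\mathcal L(0)=0$. On the unit ball, define

$$f_i(y):=\max_{\|z\|\le1}\{y\cdot z-\mathcal L(z)\}+\max_{a\in\mathcal A_i}(-a\cdot y)\in[-1,3].$$

For every nonempty $S$, conjugate duality and the minimax theorem give

$$\min_{z\in\operatorname{conv}\bigcup_{i\in S}\mathcal A_i}\mathcal L(z)=-\min_{\|y\|\le1}\max_{i\in S}f_i(y).$$

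Rescale and run Theorem 4.1 with accuracy $\epsilon/4$. By (4), restricting to the returned set $S$ increases the primal optimum by at most $\epsilon$. Solve the restricted problem without further queries and apply Carathéodory's theorem. $\square$

**Corollary 4.5.** If $dL^2>n$, store the whole input. Otherwise run Algorithm 1 with $I:=J$, so that $G$ is constant. Replace Collect by a uniform subset of $U$ of size $\min\{|U|,N_j\}$, where

$$N_j:=\lceil36\zeta B^{2j+2}n^{1/J}\rceil.$$

Reservoir sampling implements all calls of one stage in one pass.

In the proof of Lemma 5.6, use (7) in place of (5). For a fixed checkpoint, the sets $U$ with different $b$ are disjoint. Inequality (6) therefore becomes

$$|V_{q+1}|\le\frac{18\zeta B^{2j+2}}{N_j}|V_q|\le\frac{|V_q|}{2n^{1/J}}.$$

Again $V_I$ is empty, and the rest of Section 5 is unchanged.

There are $T=\sqrt d\,L(\log n)^{O_\eta(1)}$ passes. The number of stored descriptions is $O_\eta(\zeta\,T^{2+3/J}n^{1/J})$. Since $\sqrt d\,L\le\sqrt n$ and $5/(2J)<\eta$, this is $O_\eta(n^\eta dL^2)$. Only the probes from the current stage and the $J$ current values of $t_0$ need to be kept. $\square$
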